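# Link Budgets for Geometric Convergence on Directed Networks: A Spectral Characterization for Span Methods up to Logarithmic Factors, and the Failure of Cut Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how often each link of a given directed network must be used, in expectation and per digit of accuracy, to minimize a strongly convex sum of smooth convex functions held by its agents. The network and the smoothness constants are known, and the dimension is unrestricted. The methods considered are linear span methods with arbitrary randomized or event-triggered schedules. For every strongly connected network we determine the feasible link budgets, and the optimal total cost under any link prices, up to logarithmic factors. The criterion is spectral: at every scale, the budget must pay for a random subnetwork on which a weighted partial sum of gradients approximates the full sum. Sufficiency follows from a multilevel accelerated algorithm. Necessity follows from a new hard instance, a chain of tensor powers built from a semidefinite dual certificate. We also give directed networks with $N$ nodes and budgets that satisfy every cut condition, yet must be multiplied by $\Omega(N^{1/24}/\log^2N)$ before any span method can meet them.

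**Keywords:** Distributed optimization, directed graphs, geometric convergence, event-triggered communication, message complexity, lower bounds

## I. INTRODUCTION

In distributed optimization, agents minimize a sum of private functions by exchanging messages over a network. In sensor and wireless networks, links often work in one direction only, and transmissions consume much of the available energy. It is therefore important to know how little each link can be used without losing geometric convergence.

Nedić, Olshevsky and Shi [2] proved geometric convergence of Push-DIGing on time-varying directed graphs. Lü and Li [1] studied this method with uncoordinated step-sizes, for agents with different smoothness and strong convexity constants. They proposed event-triggered communication as a next step. Event-triggered methods such as [3], [4] convergently skip transmissions, but do not determine how many are necessary.

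Existing lower bounds mostly count rounds in which all links may be used [5]–[8]. The strongly convex bounds divide Nesterov's chain function [9] between two groups of agents, so they detect a cut that information must cross repeatedly. Cuts also appear in recent bounds under limited bandwidth [10]. For a server that queries $N$ agents individually, randomization reduces the number of contacts per digit from $N\sqrt\kappa$ to $N+\sqrt{N\kappa}$, where $\kappa$ is the condition number [11]–[13]. To our knowledge, no matching bounds were known for an arbitrary directed network.

This paper gives such bounds for span methods, under Assumptions 2.1 and 2.2 below. The contributions are as follows.

(i) For every strongly connected directed network and all link prices, the optimal cost per digit equals an explicit quantity $\Phi$, up to a factor $O(h^{3/2}\log^2N)$ (Theorem 4.1). Here $h=O(\log\kappa)$ always, and $h=O(\log N)$ if the nonzero smoothness constants are within a polynomial factor of each other.

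(ii) The whole region of feasible link budgets is determined up to the same factor (Theorem 4.2).

(iii) The lower bound allows unlimited local computation, messages of unlimited size, and triggers that know all the functions. The upper bound uses one coordinating node, a schedule drawn in advance, and at most two vectors per message. Thus those extra freedoms save only logarithmic factors in messages.

(iv) Cut conditions do not describe directed networks. They can be wrong by a polynomial factor (Theorem 5.1).

The algorithm combines known devices: Katyusha momentum [13] in loopless form [14], nested reference points [15], and randomized multilevel debiasing [16]. The dual certificates resemble span programs [17], and Lemma 3.7 is the region-growing argument of Leighton and Rao [18]. The main new ingredient is the conversion of an arbitrary certificate into a convex problem that requires sequential communication.

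Section II describes the model. Section III presents the algorithm, the hard instance and the supporting lemmas. Section IV proves the characterization, Section V gives the counterexample to cut conditions, and Section VI concludes.

## II. PROBLEM FORMULATION AND ASSUMPTIONS

*A. Notations*

The variable lies in a real Hilbert space $\mathcal X$. The upper bounds hold in every dimension. As in [6], [9], the hard instances are infinite-dimensional. We write $P_U$ for the orthogonal projection onto a subspace $U$, $\mathbf 1$ for the all-ones vector, and $\mathbf e_0,\mathbf e_1,\dots$ for orthonormal vectors. The letter $C$ and the symbols $O,\Omega,\Theta$ involve only universal constants.

*B. Problem formulation*

The nodes $V=\{1,\dots,N\}$, $N\ge2$, solve
$$\min_{x\in\mathcal X}F(x)=\sum_{i\in V}f_i(x). \tag{1}$$

**Assumption 2.1:** Each $f_i$ is $\mu_i$-strongly convex and has an $L_i$-Lipschitz gradient. The constants are known, $0\le2\mu_i\le L_i$, and $\mu=\sum_i\mu_i>0$. Each node is either a *relay*, with $f_i=0$ and $L_i=0$, or an *agent*, with $L_i\ge\mu/N$.

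As in [1], only one $\mu_i$ needs to be positive. The two lower bounds on $L_i$ can always be arranged by increasing the $L_i$, which at most triples their sum. Put
$$L=\sum_iL_i,\qquad \kappa=L/\mu\ge2,\qquad \pi_i=L_i/L,\qquad \pi(S)=\sum_{i\in S}\pi_i .$$
Let $\pi_{\min}\ge1/(N\kappa)$ be the least $\pi_i$ of an agent, and let
$$h=\left\lceil\log_4\min\{\kappa,\,2N/\pi_{\min}\}\right\rceil\ge1 .$$
The minimizer is $x^*$. Sums involving $1/\pi_i$ run over agents.

*C. Communication model*

The available links form a known strongly connected directed graph $G=(V,E)$. A method decides which links to use at each time, and so generates a time-varying directed graph. We write $\delta^+(S)$ for the set of links leaving $S$.

**Assumption 2.2 (span methods):** Each node has a memory, which is a closed subspace of $\mathcal X$, initially $\{0\}$. At no cost and any number of times, node $i$ may add $\nabla f_i(x)$ or $\operatorname{prox}_{tf_i}(x)$ to its memory, for any $t>0$ and any $x$ in that memory. A message on $(i,j)\in E$ adds any part of the memory of $i$ to the memory of $j$. After finitely many messages, the method outputs a vector $\hat x$ in the sum of all memories. Coefficients, triggers and stopping times may be random and may depend on all the functions.

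A method has *accuracy* $\varepsilon$ if $\mathbb E\|\hat x-x^*\|^2\le\varepsilon\|x^*\|^2$ on every instance with the given constants.

A budget $u\in\mathbb R_+^E$ is *achievable* if, for all sufficiently small $\varepsilon$, some method of accuracy $\varepsilon$ sends at most $u_e\ln(1/\varepsilon)$ messages in expectation on each link $e$, on every instance.

For prices $c\in\mathbb R_+^E$, let $\mathrm{OPT}(c)$ be the infimum of all $\gamma$ such that, for all sufficiently small $\varepsilon$, accuracy $\varepsilon$ is possible at expected total cost at most $\gamma\ln(1/\varepsilon)$ on every instance. Every achievable $u$ satisfies $\mathrm{OPT}(c)\le c\cdot u$. For $K\subseteq E$ we write $c(K)=\sum_{e\in K}c_e$.

**Remark 2.1:** We count messages and not elapsed time. If each link is available only intermittently, but infinitely often, messages can wait for it and the counts are unchanged.

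## III. OPTIMIZATION ALGORITHM

*A. Network quadratures and the multilevel algorithm*

Fix a node $o$, the *hub*. A set $K\subseteq E$ *serves* a set $H$ of agents if every $i\in H$ can be reached from $o$, and can reach $o$, using links of $K$.

**Definition 3.1:** A *quadrature of order* $b\ge1$ is a random pair $(W,K)$ with finitely many values. Here $W$ is a vector of real weights on the agents, $K$ serves the support of $W$, and
$$\mathbb E\,(W-\mathbf 1)(W-\mathbf 1)^T\preceq \tfrac1b\operatorname{diag}(1/\pi_i). \tag{2}$$
It is *exact*, or of order $\infty$, if $W=\mathbf 1$.

Condition (2) says that for all vectors $a_i$,
$$\mathbb E\Big\|\sum_i(W_i-1)a_i\Big\|^2\le\frac1b\sum_i\frac{\|a_i\|^2}{\pi_i}. \tag{3}$$
Importance sampling of $\lceil b\rceil$ independent agents is one example. In general the weights may be correlated, biased or negative.

To *execute* a quadrature, the hub sends two points $w,w'$ along an out-tree in $K$. It then collects $\sum_iW_i(\nabla f_i(w)-\nabla f_i(w'))$ along an in-tree in $K$. Each link of $K$ carries at most two messages. A common random seed tells the nodes which pair was drawn.

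Let $\Gamma^o_b(c)$ be the least $\Lambda$ for which some quadrature of order $b$ has $c(K)\le\Lambda$ surely. Define
$$\Phi(c)=\min_{o\in V}\ \max\Big\{\Gamma^o_\infty(c),\ \sup_{b\ge1}\sqrt{\kappa/b}\;\Gamma^o_b(c)\Big\}. \tag{4}$$
Clearly $\Gamma^o_b\le\Gamma^o_\infty$. Moreover,
$$\Gamma^o_b=\Gamma^o_\infty\qquad\text{for } b\ge2N/\pi_{\min}. \tag{5}$$
Indeed, the trace of (2) then gives $\sum_i\mathbb E(W_i-1)^2\le1/2$. Some realization therefore has no zero weight, and its $K$ serves all agents.

A *design* consists of a hub, quadratures $(W_\ell,K_\ell)$ of order $4^\ell$ for $0\le\ell<h$, and an exact quadrature $(W_h,K_h)$. Its *load* is the vector
$$\lambda_e=\sqrt\kappa\sum_{\ell=0}^h2^{-\ell}\,\mathbb P(e\in K_\ell). \tag{6}$$

We first remove the bias. For $\ell<h$, draw independently the quadratures of levels $\ell,\dots,h$ and Bernoulli variables $\chi_j$ of mean $3^{\ell-j}$, $\ell\le j<h$. Put
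$$\widetilde W=W_\ell+\sum_{j=\ell}^{h-1}\chi_j3^{j-\ell}(W_{j+1}-W_j),\qquad \Delta_\ell(w,w')=\sum_i\widetilde W_i\big(\nabla f_i(w)-\nabla f_i(w')\big).$$
Write $\sigma^2(w,w')=\sum_i\|\nabla f_i(w)-\nabla f_i(w')\|^2/\pi_i$.

**Lemma 3.1:** The estimator $\Delta_\ell(w,w')$ has mean $\nabla F(w)-\nabla F(w')$ and variance at most $9\cdot4^{-\ell}\sigma^2(w,w')$. It executes level $j\ge\ell$ with probability at most $4\cdot3^{\ell-j}$.

**Proof:** Given the $W_j$, the mean of $\widetilde W$ telescopes to $W_h=\mathbf 1$. By independence of the $\chi_j$ and (3), the variance is at most
$$\sum_{j\ge\ell}3^{j-\ell}(2^{-j}+2^{-j-1})^2\sigma^2= 9\cdot4^{-\ell}\sigma^2.$$
Level $j>\ell$ is needed only if $\chi_{j-1}=1$ or $\chi_j=1$. ∎

The algorithm uses the parameters
$$\rho=\frac1{84\sqrt{h\kappa}},\qquad \tau=4h\rho,\qquad \eta=\frac1{864L\tau},\qquad \theta_\ell=\frac{2^{-\ell}}{1-2^{-h}}\quad(1\le\ell\le h).$$
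The hub stores $z$, reference points $w_1,\dots,w_h$, and estimates $v_1,\dots,v_h$. All start at zero, except $v_h=\nabla F(0)$. In each iteration it draws independent $I,J\in\{0,\dots,h\}$ with $\mathbb P(I\ge\ell)=\mathbb P(J\ge\ell)=2^{-\ell}$. It then performs the following steps, using fresh randomness for each estimator.

1. Set $x=\tau z+(1-\tau)\sum_{\ell=1}^h\theta_\ell w_\ell$, $w_0=x$ and $v_0=0$.
2. Set $g=\sum_{\ell=0}^hv_\ell$. If $I<h$, add $2^{I+1}(\Delta_I(w_I,w_{I+1})-v_I)$ to $g$.
3. Set $z^+=(z+\eta\mu x-\eta g)/(1+\eta\mu)$ and $y=x+\tau(z^+-z)$. Replace $z$ by $z^+$.
4. Set $w_\ell=y$ for $1\le\ell\le J$, and $v_\ell=0$ for $1\le\ell<J$. If $1\le J<h$, set $v_J=\Delta_J(y,w_{J+1})$. If $J=h$, set $v_h=\nabla F(y)$ using the exact quadrature.

**Lemma 3.2:** After $k$ iterations, $\mathbb E\|z-x^*\|^2\le3\kappa(1-\rho)^k\|x^*\|^2$. If the design has load $\lambda$, then $C\sqrt h\,\lambda$ is achievable.

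**Proof:** See the Appendix.

*B. The tensor chain*

In Nesterov's chain, any agent holding a term reveals the next coordinate. We replace each coordinate by a direction that is shared among many agents.

**Definition 3.2:** For $b,m\ge1$, a *$(b,m)$-gadget* is a family of vectors $g_i$, one for each agent, in a finite-dimensional Euclidean space. Its *target* $\bar g=\sum_ig_i$ must be a unit vector, and
$$\sum_i\|g_i\|^2/\pi_i\le b,\qquad \|g_i\|^2\le\pi_i^2\,bm\quad\text{for all } i.$$
For a set $H$ of agents, $P_H$ denotes the projection onto $\operatorname{span}\{g_i:i\in H\}$.

Take a sequence of $(b,m)$-gadgets $(g_{ij})_i$ in spaces $X_j$, with targets $\bar g_j$, $j\ge1$. Let
$$\mathcal X=\bigoplus_{j\ge1}X_1\otimes\cdots\otimes X_j,\qquad E_j=\bar g_1\otimes\cdots\otimes\bar g_j .$$
Write $x^{(j)}$ for the $j$th component of $x$, with the conventions $x^{(0)}=E_0=1$. Put $\zeta=L/(28\sqrt{bm})$ and define $q\in(0,1)$ by
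$$1/q-q=\mu/\zeta+24b\zeta/L. \tag{7}$$
Set
$$p_j=b-\sum_i\frac{\|g_{ij}\|^2}{\pi_i},\qquad r_{ij}=\frac{24}L\Big(\frac{\|g_{ij}\|^2}{\pi_i}+p_j\pi_i\Big),\qquad \beta_{ij}=q\langle g_{ij},\bar g_j\rangle+\zeta r_{ij}.$$
The function of agent $i$ is
$$f_i(x)=\frac{\mu_i}2\|x\|^2+\sum_{j\ge1}\frac1{2r_{ij}}\big\|\beta_{ij}x^{(j-1)}-(\mathrm{Id}\otimes g_{ij}^T)x^{(j)}\big\|^2. \tag{8}$$
Here $\mathrm{Id}\otimes g_{ij}^T$ contracts the last tensor factor with $g_{ij}$. Terms with $r_{ij}=0$ have $g_{ij}=0$ and $\beta_{ij}=0$, and are omitted.

**Lemma 3.3:** The functions (8) satisfy Assumption 2.1, and $x^{*(j)}=q^jE_j$. If $m\ge\kappa$, then $1/q\le1+29\sqrt{bm}/\kappa$.

**Proof:** Each component of $x$ occurs in two terms of the series. By Cauchy–Schwarz, the Hessian of the series has norm at most
$$2\sup_j\frac{\beta_{ij}^2+\|g_{ij}\|^2}{r_{ij}}\le\sup_j\Big(\frac{6\|g_{ij}\|^2}{r_{ij}}+4\zeta^2r_{ij}\Big).$$
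The first term is at most $L_i/4$. So is the second, because $r_{ij}\le48\pi_ibm/L$. Since $\mu_i\le L_i/2$, the gradient of $f_i$ is $L_i$-Lipschitz.

At the point $x^{(j)}=q^jE_j$, the expression inside the $j$th norm is $q^{j-1}\zeta r_{ij}E_{j-1}$. Also $\sum_ir_{ij}=24b/L$, so $\sum_i\beta_{ij}=q+24b\zeta/L$ for every $j$. The $j$th component of $\nabla F$ is therefore
$$\big[\mu q^j-\zeta q^{j-1}+\zeta q^j(q+24b\zeta/L)\big]E_j,$$
which vanishes by (7). Finally, for $m\ge\kappa$ the right side of (7) is at most $28\sqrt{bm}/\kappa+\sqrt{b/m}\le29\sqrt{bm}/\kappa$. ∎

Number the messages of a run in order, and let time $t$ be the period between messages $t$ and $t+1$. Write $(i,t)\leadsto(i',t')$ if $t\le t'$ and either $i=i'$, or a chain of messages with increasing numbers in $(t,t']$ leads from $i$ to $i'$. A *word* is a sequence $(i_1,t_1)\leadsto\cdots\leadsto(i_j,t_j)$ of agents and times. Its *tensor* is $g_{i_11}\otimes\cdots\otimes g_{i_jj}$.

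**Lemma 3.4:** On the instance (8), the memory of node $i$ at time $t$ lies in the closed span $M_i(t)$ of the tensors of all words with $(i_j,t_j)\leadsto(i,t)$.

**Proof:** This family of words is closed under taking prefixes. If $i$ is an agent, it is also closed under appending $(i,t)$. The gradient of (8) is built from scalings, contractions of the last factor, and tensoring with $g_{ij}$. Hence $\nabla f_i$ maps $M_i(t)$ into itself.

The gradient is affine with a self-adjoint linear part, so the proximal maps also preserve $M_i(t)$. If message $t+1$ goes from $i$ to $i'$, then $M_i(t)\subseteq M_{i'}(t+1)$. Induction on time completes the proof. ∎

*C. Supporting lemmas*

For $K\subseteq E$, let $H_K(s,s')$ be the set of agents that can be reached from $s$, and can reach $s'$, within $K$. Put $d=\lceil32\ln(4N)\rceil$.

The next lemma is the core of the lower bound. The difficulty is that different parts of the network may work in parallel and later combine their results with very large coefficients. Two auxiliary gadgets will limit these coefficients.

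**Lemma 3.5:** Let $b\ge100$, $m\ge\kappa$ and $\Lambda>0$. Let $S_1,S_2\subseteq V$ satisfy $\pi(S_1),\pi(S_2)\ge1/7$. Suppose that a $(b,m)$-gadget satisfies
$$\|P_{H_K(s,s')}\bar g\|^2\le\tfrac{15}{16}\qquad\text{whenever } c(K)\le\Lambda,\ s\in S_1,\ s'\in S_2. \tag{9}$$
Then
$$\mathrm{OPT}(c)\ge\frac{\Lambda}{4(d+2)\ln(1+29\sqrt{bm}/\kappa)} .$$

**Proof:** *The instance.* For $S\in\{S_1,S_2\}$, define the *marker* of $S$ as follows. An agent $i\in S$ gets $\pi_i(\mathbf e_0+\mathbf e_i)/\nu$, and other agents get zero. The number $\nu$ normalizes the sum, so $\nu\ge\pi(S)\ge1/7$. The marker is thus a $(b,m)$-gadget.

A *block* consists of the marker of $S_1$, then $d$ copies of the given gadget, then the marker of $S_2$. Let $Y$ be the tensor product of their spaces, and let $\bar y\in Y$ be the product of their targets. Use the instance (8) obtained by repeating this block.

*Windows.* Fix a run with total cost $Z$. Divide its times greedily into maximal consecutive intervals, called windows, such that the messages inside each window cost at most $\Lambda$. Each window except the last, together with the message that follows it, costs more than $\Lambda$. The number of windows is therefore $T\le1+Z/\Lambda$.

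*One block inside one window.* Let $K$ be the set of links used inside window $w$. Suppose that all $d+2$ letters of a block of a word have their times in this window. The tensor of that block then lies in the space $B_w\subseteq Y$ of vectors
$$\psi=\sum_{s\in S_1,\,s'\in S_2}(\mathbf e_0+\mathbf e_s)\otimes\psi_{ss'}\otimes(\mathbf e_0+\mathbf e_{s'}),\qquad \psi_{ss'}\in\operatorname{span}\{g_i:i\in H_K(s,s')\}^{\otimes d},$$
where $s,s'$ range over agents. The components along $\mathbf e_s$ and $\mathbf e_{s'}$ show that $\|\psi\|^2\ge\sum\|\psi_{ss'}\|^2$. By (9),
$$|\langle\psi,\bar y\rangle|\le2(15/16)^{d/2}\sum_{s,s'}\|\psi_{ss'}\|\le2Ne^{-d/32}\|\psi\|\le\tfrac12\|\psi\| .$$
Hence $\|P_{B_w}\bar y\|^2\le1/4$.

*Many blocks.* Let $U_n(w)\subseteq Y^{\otimes n}$ be the span of the tensors of all words of $n$ blocks that end in one of the first $w$ windows. Set $U_n(0)=\{0\}$, and $U_0(w)=\mathbb R$ for $w\ge1$. The last block of such a word either begins before window $w$ or lies inside it. Since $U_{n-1}(w-1)\subseteq U_{n-1}(w)$, we get
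$$U_n(w)\subseteq\big(U_{n-1}(w-1)\otimes Y\big)\ \oplus\ \big((U_{n-1}(w)\ominus U_{n-1}(w-1))\otimes B_w\big),$$
and this sum is orthogonal. Thus $\alpha_n(w)=\|P_{U_n(w)}\bar y^{\otimes n}\|^2$ satisfies
$$\alpha_n(w)\le\tfrac34\alpha_{n-1}(w-1)+\tfrac14\alpha_{n-1}(w).$$
By induction, $\alpha_n(w)\le2^w(5/8)^n$. For $n=2T+2$ this gives $\alpha_n(T)\le1/2$.

*Conclusion.* Put $j_0=(2T+2)(d+2)$. By Lemma 3.4, for every $j\ge j_0$ the component $\hat x^{(j)}$ lies in $U_{2T+2}(T)\otimes X_{j_0+1}\otimes\cdots\otimes X_j$. Its squared distance from $q^jE_j$ is therefore at least $q^{2j}/2$. Summing over $j\ge j_0$,
$$\|\hat x-x^*\|^2\ge\tfrac12q^{2j_0}\|x^*\|^2\ge\tfrac12q^{4(d+2)(2+Z/\Lambda)}\|x^*\|^2 .$$
This holds for every run. By Jensen's inequality, accuracy $\varepsilon$ requires
$$\ln(1/\varepsilon)\le\ln2+4(d+2)\ln(1/q)\,(2+\mathbb EZ/\Lambda).$$
Let $\varepsilon\to0$ and apply Lemma 3.3. ∎

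The absence of a cheap quadrature produces a suitable gadget.

**Lemma 3.6:** Fix $o$, and let $0\le\Lambda<\Gamma^o_b(c)$ with $b<\infty$. There is a $(b,N\kappa)$-gadget with $\|P_H\bar g\|^2\le15/16$ for every $H$ that can be served at cost at most $\Lambda$. If $b\le\kappa/100$, there is also a $(2b,\kappa)$-gadget with this property.

**Proof:** Let $\Pi=\operatorname{diag}(\pi_i)$. Consider the convex hull of the matrices $\Pi^{1/2}(W-\mathbf 1)(W-\mathbf 1)^T\Pi^{1/2}$, where the support of $W$ can be served at cost at most $\Lambda$. By hypothesis it is disjoint from the open convex set $\{M:M\prec \mathrm{Id}/b\}$. Separation gives $\Sigma\succeq0$ of trace one with $\langle\Sigma,M\rangle\ge1/b$ on the hull.

Write $\Pi^{1/2}\Sigma\Pi^{1/2}$ as the Gram matrix of vectors $a_i$, and let $\bar a=\sum_ia_i$. Then, for all such $W$,
$$\sum_i\|a_i\|^2/\pi_i=1,\qquad \Big\|\sum_iW_ia_i-\bar a\Big\|^2\ge1/b. \tag{10}$$
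Taking $W=0$ gives $\|\bar a\|^2\ge1/b$. Let $\bar g=\bar a/\|\bar a\|$, let $a_i^\perp$ be the part of $a_i$ orthogonal to $\bar g$, and put
$$g_i=\frac{\langle a_i,\bar g\rangle}{\|\bar a\|}\,\bar g+\sqrt b\,a_i^\perp .$$
Then $\sum_ig_i=\bar g$ and $\|g_i\|^2\le b\|a_i\|^2\le b\pi_i$. Since $\pi_i\ge1/(N\kappa)$, this is a $(b,N\kappa)$-gadget.

Suppose $\psi=\sum_{i\in H}W_ig_i$ has $\langle\psi,\bar g\rangle=1$. Then $\sum_iW_ia_i-\bar a=\sum_iW_ia_i^\perp$, so (10) gives $\|\psi\|^2\ge2$. Hence $\|P_H\bar g\|^2\le1/2$.

Now let $b\le\kappa/100$. Replace by zero every $g_i$ with $\|g_i\|>\pi_i\sqrt{b\kappa}$. The norms of the discarded vectors sum to at most $b/\sqrt{b\kappa}\le0.1$. Rescale the remaining vectors so that their sum is a unit vector; the factor is at most $1/0.9$. The result is a $(2b,\kappa)$-gadget. Its spans have not grown, so its target has projection of norm at most $(2^{-1/2}+0.1)/0.9<0.9$ on each relevant span. ∎

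It remains to find a good hub. Treat prices as lengths. Let $B^+(o,R)$ and $B^-(o,R)$ be the closed out-ball and in-ball of radius $R$. Let $R_*$ be the least $R$ for which some node $o$ has both $\pi(B^+(o,R))\ge1/4$ and $\pi(B^-(o,R))\ge1/4$.

**Lemma 3.7:** If $0<R<R_*$, there is a random set $S\subseteq V$ with $1/4\le\pi(S)\le3/4$ and
$$\mathbb P(e\in\delta^+(S))\le2\ln(N+1)\,c_e/R\qquad\text{for every } e\in E.$$

**Proof:** See the Appendix.

**Lemma 3.8:** $\sqrt\kappa\,R_*\le C\log^2N\cdot\mathrm{OPT}(c)$.

**Proof:** Let $0<R<R_*$, and let $p_S$ be the distribution in Lemma 3.7. Define
$$g_i=\sum_{S\not\ni i}\sqrt{p_S}\,\frac{\pi_i}{1-\pi(S)}\,\mathbf e_S .$$
This is a $(100,\kappa)$-gadget with target $\sum_S\sqrt{p_S}\,\mathbf e_S$. Let $S_1=\{s:\mathbb P(s\in S)\ge1/8\}$ and $S_2=V$. Since $\mathbb E\pi(S)\ge1/4$, we have $\pi(S_1)\ge1/7$.

Take $\Lambda=R/(32\ln(N+1))$. Let $c(K)\le\Lambda$ and $s\in S_1$. With probability at least $1/8-1/16$, the set $S$ contains $s$ and no link of $K$ leaves $S$. For each such $S$, all $g_i$ with $i\in H_K(s,s')$ vanish in coordinate $S$. This proves (9). Lemma 3.5 gives $\mathrm{OPT}(c)\ge\Lambda\sqrt\kappa/(1160(d+2))$. Let $R\uparrow R_*$. ∎

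## IV. MAIN RESULTS

**Theorem 4.1:** Let Assumptions 2.1 and 2.2 hold. For every strongly connected directed graph and all prices $c\ge0$,
$$\frac{\Phi(c)}{C\log^2N}\le\mathrm{OPT}(c)\le Ch^{3/2}\,\Phi(c).$$
The upper bound is attained by the algorithm of Section III-A.

**Proof:** For the upper bound, take a minimizing hub in (4) and cheapest quadratures at each level. Either $4^h\ge\kappa$, or $\Gamma^o_\infty=\Gamma^o_{4^h}$ by (5). In both cases $\sqrt\kappa\,2^{-h}\Gamma^o_\infty\le\Phi(c)$. The load of this design therefore satisfies
$$c\cdot\lambda\le(h+1)\Phi(c), \tag{11}$$
and Lemma 3.2 applies.

For the lower bound, take a hub $o$ attaining $R_*$. Put $S_1=B^+(o,R_*)$ and $S_2=B^-(o,R_*)$. Let $c(K)\le\Lambda$, $s\in S_1$ and $s'\in S_2$. Adding shortest paths from $o$ to $s$ and from $s'$ to $o$ shows that $H_K(s,s')$ can be served at cost at most $\Lambda+2R_*$. Thus, whenever $0<\Lambda<\Gamma^o_b-2R_*$, Lemma 3.6 supplies gadgets satisfying (9).

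First let $b\le\kappa/100$. Regard the $(2b,\kappa)$-gadget as a $(100b,\kappa)$-gadget. Lemma 3.5 gives
$$\Gamma^o_b-2R_*\le C\log N\,\sqrt{b/\kappa}\;\mathrm{OPT}(c).$$
With Lemma 3.8, this yields $\sqrt{\kappa/b}\,\Gamma^o_b\le C\log^2N\cdot\mathrm{OPT}(c)$.

Next take $b=2N^2\kappa$, so that $\Gamma^o_b=\Gamma^o_\infty$ by (5). Apply Lemma 3.5 with parameters $(100b,N\kappa)$. The logarithm in its denominator is $O(\log N)$. Using Lemma 3.8 again, $\Gamma^o_\infty\le C\log^2N\cdot\mathrm{OPT}(c)$.

Finally, $\sqrt{\kappa/b}\,\Gamma^o_b\le10\,\Gamma^o_\infty$ for every $b>\kappa/100$. All terms of (4) are now bounded. ∎

Let $\mathcal P$ be the set of budgets that dominate, coordinatewise, a convex combination of loads (6). Its definition involves only the graph, $\kappa$, and the matrix inequalities (2).

**Theorem 4.2:** Let Assumptions 2.1 and 2.2 hold on a strongly connected directed graph.

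(i) If $u\in\mathcal P$, then $C\sqrt h\,u$ is achievable.

(ii) If $u$ is achievable, then $Ch\log^2N\cdot u\in\mathcal P$.

**Proof:** For (i), draw a design according to the convex combination and apply Lemma 3.2.

For (ii), inequality (11) and Theorem 4.1 give, for each $c\ge0$, a design with
$$c\cdot\lambda\le Ch\log^2N\;c\cdot u. \tag{12}$$
Its choice depends only on the hub and on the families $\{K:c(K)\le\Gamma\}$ at the $h+1$ relevant thresholds $\Gamma$. There are finitely many such families, so finitely many designs suffice for all $c$. Their convex hull plus $\mathbb R_+^E$ is a closed convex subset of $\mathcal P$. If it did not contain $Ch\log^2N\cdot u$, a separating vector $c\ge0$ would contradict (12). ∎

In push-sum methods such as [1], one transmission reaches all out-neighbors. This way of counting is also covered.

**Corollary 4.3:** Suppose that each broadcast by node $i$ costs $c_i$, regardless of the number of receivers. Form a new graph by adding a relay $i'$ for each node. Give the link $(i,i')$ price $c_i$, and replace each link $(i,j)$ by a free link $(i',j)$. The optimal broadcast cost per digit of span methods satisfies the bounds of Theorem 4.1 for this graph.

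**Proof:** A broadcast is simulated by one message on $(i,i')$ followed by free messages. Conversely, if every message on $(i,i')$ is broadcast, each out-neighbor of $i$ can simulate $i'$. ∎

**Remark 4.1:** Take equal $L_i$ and unit prices. On the complete graph, sampling gives $\Gamma^o_b=O(\min\{b,N\})$, and the trace of (2) gives $\Gamma^o_{2N}=\Omega(N)$. Hence $\Phi=\Theta(N+\sqrt{N\kappa})$, the finite-sum rate of [11]–[13]. On a directed cycle, serving any agent other than the hub requires every link, and $\Phi=\Theta(N\sqrt\kappa)$.

## V. AN EXAMPLE WHERE CUT CONDITIONS FAIL

The two-group argument of [5], [6] leads to the *cut condition*
$$u(\delta^+(S))\ge\sqrt{\kappa\min\{\pi(S),1-\pi(S)\}}\qquad\text{for all } S\subseteq V, \tag{13}$$
where $u(\cdot)$ denotes the total budget of a set of links.

Up to a constant, (13) is necessary whenever its right side is at least one. To see this, alternate in (8) the scalar gadgets $g_i=\pi_i/\pi(S)$ on $S$ and $g_i=\pi_i/(1-\pi(S))$ on its complement, each zero elsewhere. After $M$ messages out of $S$, every word with a nonzero tensor has length at most $2M+1$. Lemmas 3.3 and 3.4, with $m=\kappa$, then give the claim.

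The condition is far from sufficient.

**Theorem 5.1:** For infinitely many $N$ there is a strongly connected directed graph, with relays and with agents of equal smoothness, that has the following property. For every $\kappa\ge N$, some budget $u$ satisfies (13), while $\gamma u$ is achievable by span methods only if
$$\gamma\ge\frac{N^{1/24}}{C\log^2N}.$$

**Proof:** *The network.* Take the projective plane of prime order $p$. It has $n_0=p^2+p+1$ points and $n_0$ lines. Create one relay for each point and each line. Create one agent for each of the $n=(p+1)n_0$ incident point–line pairs, with $L_i=1$ and $\mu_i=1/\kappa$. Add two further relays $o$ and $o'$. Thus $N=\Theta(p^3)$. With $t=\lfloor\sqrt p\rfloor$, the links, budgets and prices are as follows.

| Link | Budget $u_e$ | Price $c_e$ |
|---|---|---|
| from $o$ to each point and line | $\sqrt\kappa/(2n_0)$ | $1$ |
| from $o$ to $o'$ | $\sqrt{\kappa/p}$ | $t+1$ |
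| to each agent from its point, its line and $o'$ | $\sqrt\kappa$ | $0$ |
| from each agent to $o$ | $\sqrt\kappa$ | $0$ |

Note that $c\cdot u\le3\sqrt\kappa$.

*The cut condition holds.* We may assume that both $S$ and its complement contain agents, and that no link of budget $\sqrt\kappa$ leaves $S$. Then $o\in S$ and $o'\notin S$. Moreover, each agent outside $S$ has its point and its line outside $S$.

Let $\xi$ be the fraction of the $2n_0$ points and lines that lie outside $S$. The incidence matrix $A$ satisfies $AA^T=p\,\mathrm{Id}+\mathbf 1\mathbf 1^T$, so its singular values are $p+1$ and $\sqrt p$. Hence $k_1$ points and $k_2$ lines have at most $(p+1)k_1k_2/n_0+\sqrt{pk_1k_2}$ incidences. Since $\sqrt{k_1k_2}\le\xi n_0$ for those outside $S$,
$$1-\pi(S)\le\xi^2+\xi/\sqrt p\le(\xi+p^{-1/2})^2.$$
On the other hand, $u(\delta^+(S))\ge\sqrt\kappa\,(\xi+p^{-1/2})$. This proves (13).

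*There is no cheap quadrature.* Every cycle passes through $o$. For any hub, a set $H$ served at cost at most $t$ therefore consists of agents touching some set $Q$ of at most $t$ points and lines. For the agent $i=\{v,v'\}$, put
$$a_i=\tfrac1n(\mathbf e_0+\mathbf e_v+\mathbf e_{v'}+\mathbf e_i),\qquad\text{so that}\qquad\sum_i\|a_i\|^2/\pi_i=4.$$
Consider
$$\psi=\mathbf e_0-\sum_{v\in Q}\mathbf e_v+\sum_{i\subseteq Q}\mathbf e_i .$$
By inclusion–exclusion, $\langle\psi,a_i\rangle$ is zero if $i$ touches $Q$, and is $1/n$ otherwise. Thus $\langle\psi,\sum_ia_i\rangle\ge1-t/n_0\ge1/2$.

Two points lie on only one line. By the Kővári–Sós–Turán bound [19], $Q$ contains at most $t^{3/2}+t$ incident pairs, and so $\|\psi\|^2\le4t^{3/2}$. Every $W$ supported on $H$ consequently satisfies
$$\Big\|\sum_i(W_i-1)a_i\Big\|^2\ge\frac1{16t^{3/2}} .$$
This contradicts (3) for $b=65t^{3/2}$. Hence $\Gamma_b>t$ for every hub, and $\Phi(c)\ge t^{1/4}\sqrt\kappa/9$.

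If $\gamma u$ is achievable, Theorem 4.1 gives
$$3\gamma\sqrt\kappa\ge\mathrm{OPT}(c)\ge\frac{t^{1/4}\sqrt\kappa}{C\log^2N}.$$
Since $t^{1/4}=\Theta(N^{1/24})$, the theorem follows. ∎

In this network every group of agents can be reached often enough. The obstruction is that the agents reached together form a biased sample, and no choice of weights corrects the bias sufficiently.

## VI. CONCLUSIONS AND FUTURE WORK

For span methods, the communication needed for geometric convergence on a known directed network is determined, up to logarithmic factors, by the quadratures that the network can support. Cut conditions can underestimate it polynomially.

Several questions remain. The characterization is structural, and we give no efficient procedure for finding the cheapest quadratures. The logarithmic factors and the exponent $1/24$ have not been optimized. It is also open whether the lower bound extends beyond span methods, and what the corresponding limits are when agents do not know the network.

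## APPENDIX

**Proof of Lemma 3.2:** Since $2^h\le2\sqrt\kappa$, we have $\rho2^h\le1/2$ and $\tau\le1/2$. The parameter choices also give $\eta\mu\ge2\rho$, $\sum_\ell\theta_\ell=1$ and $\sum_\ell\theta_\ell2^\ell\le2h$. Write
$$\delta(w)=F(w)-F(x^*),\qquad D_\ell=F(w_\ell)-F(x)-\langle\nabla F(x),w_\ell-x\rangle\ge0.$$

*The gradient estimator.* For $0\le\ell<h$, let $d_\ell=\nabla F(w_\ell)-\nabla F(w_{\ell+1})$ and $\sigma_\ell^2=\sigma^2(w_\ell,w_{\ell+1})$. At step 2 of every iteration, $v_h=\nabla F(w_h)$ and
$$\mathbb E\|v_\ell-d_\ell\|^2\le9\cdot4^{-\ell}\,\mathbb E\sigma_\ell^2. \tag{14}$$
For $\ell=0$ this is Cauchy–Schwarz. For $\ell\ge1$ it follows by induction, because $J$ is independent of the earlier randomness. If $J<\ell$, nothing in (14) changes. If $J=\ell$, Lemma 3.1 applies. If $J>\ell$, both sides become zero.

Since $\mathbb P(I=\ell)=2^{-\ell-1}$ for $\ell<h$, the conditional mean of $g$ is $v_h+\sum_{\ell<h}d_\ell=\nabla F(x)$. Bound its variance by the second moment of the term added in step 2. Lemma 3.1 and (14) give
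$$\mathbb E\|g-\nabla F(x)\|^2\le36\sum_{\ell<h}2^{-\ell}\,\mathbb E\sigma_\ell^2 .$$
Convexity and smoothness of each $f_i$ give $\sigma^2(w_\ell,x)\le2LD_\ell$. Hence $\sigma_\ell^2\le4L(D_\ell+D_{\ell+1})$. As $D_0=0$,
$$\tau\eta\,\mathbb E\|g-\nabla F(x)\|^2\le432L\tau\eta\sum_{\ell=1}^h2^{-\ell}\,\mathbb ED_\ell\le(1-\tau)\sum_{\ell=1}^h\theta_\ell\,\mathbb ED_\ell. \tag{15}$$

*One iteration.* The point $z^+$ minimizes $\langle g,w\rangle+\frac1{2\eta}\|w-z\|^2+\frac\mu2\|w-x\|^2$ over $w$. With $\omega=\tau(1+\eta\mu)/(2\eta)$, it follows that
$$\tau\langle g,z^+-x^*\rangle+\frac\tau{2\eta}\|z^+-z\|^2+\omega\|z^+-x^*\|^2\le\frac\tau{2\eta}\|z-x^*\|^2+\frac{\tau\mu}2\|x-x^*\|^2 .$$
Smoothness and $L\tau\eta\le1/2$ give
$$F(y)\le F(x)+\tau\langle\nabla F(x),z^+-z\rangle+\frac\tau{4\eta}\|z^+-z\|^2 .$$
Add these inequalities, and use
$$\tau\langle\nabla F(x)-g,z^+-z\rangle\le\frac\tau{4\eta}\|z^+-z\|^2+\tau\eta\|g-\nabla F(x)\|^2.$$
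Taking expectations yields
$$\mathbb E\big[F(y)+\omega\|z^+-x^*\|^2\big]\le\mathbb E\Big[F(x)+\tau\langle\nabla F(x),x^*-z\rangle+\frac{\tau\mu}2\|x-x^*\|^2+\frac\tau{2\eta}\|z-x^*\|^2+\tau\eta\|g-\nabla F(x)\|^2\Big].$$
Strong convexity gives $\langle\nabla F(x),x^*-x\rangle+\frac\mu2\|x-x^*\|^2\le-\delta(x)$. Step 1 gives
$$\tau\langle\nabla F(x),x-z\rangle=(1-\tau)\sum_\ell\theta_\ell\big(\delta(w_\ell)-\delta(x)-D_\ell\big).$$
The terms $D_\ell$ absorb the variance by (15). Since $\tau/(2\eta)\le(1-\rho)\omega$, we obtain
$$\mathbb E\big[\delta(y)+\omega\|z^+-x^*\|^2\big]\le\mathbb E\Big[(1-\tau)\sum_\ell\theta_\ell\delta(w_\ell)+(1-\rho)\omega\|z-x^*\|^2\Big]. \tag{16}$$

*The Lyapunov function.* Let $\gamma_\ell=(1-\tau)\theta_\ell/(2^{-\ell}-\rho)$ and
$$\Psi=\sum_{\ell=1}^h\gamma_\ell\delta(w_\ell)+\omega\|z-x^*\|^2.$$
We have
$$\sum_\ell\gamma_\ell2^{-\ell}\le(1-\tau)\sum_\ell\theta_\ell(1+2\rho2^\ell)\le(1-\tau)(1+\tau)\le1,$$
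and $\gamma_\ell(1-2^{-\ell})+(1-\tau)\theta_\ell=(1-\rho)\gamma_\ell$. Step 4 replaces $w_\ell$ by $y$ with probability $2^{-\ell}$, independently of $y$. Therefore (16) gives $\mathbb E\Psi^+\le(1-\rho)\mathbb E\Psi$.

Initially, $\delta(0)\le L\|x^*\|^2/2$. Also $\sum_\ell\gamma_\ell\le4h$ and $\omega\ge432L\tau^2\ge0.9h\mu$. Thus $\Psi/\omega\le3\kappa\|x^*\|^2$ at the start, which proves the rate.

*Messages.* One iteration calls $\Delta_\ell$ at most $2^{-\ell}$ times in expectation. By Lemma 3.1, the expected number of executions of level $j$ is at most
$$2^{-j}+4\sum_{\ell\le j}2^{-\ell}3^{\ell-j}\le13\cdot2^{-j}.$$
So link $e$ carries at most $26\lambda_e/\sqrt\kappa$ messages per iteration in expectation. Initialization adds at most $4\lambda_e$. Running $\lceil\rho^{-1}\ln(3\kappa/\varepsilon)\rceil$ iterations proves the second claim, for all $\varepsilon\le1/(3\kappa)$. ∎

**Proof of Lemma 3.7:** By the minimax theorem, it suffices to find, for each $u\ge0$, one set $S$ with $1/4\le\pi(S)\le3/4$ and
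$$u(\delta^+(S))\le2\ln(N+1)\,(c\cdot u)/R .$$
Some price is positive because $R_*>0$. By continuity we may therefore assume $c\cdot u>0$.

We remove balls from the graph one at a time. Choose a remaining node $v$. Since $R<R_*$, one of its two balls of radius $R$ in $G$ has mass below $1/4$. Suppose it is the out-ball; the other case is symmetric. Using distances and links of the remaining graph, define
$$\operatorname{vol}(r)=\frac{c\cdot u}N+\sum_{(i,j):\,\operatorname{dist}(v,i)\le r}u_{ij}\min\{c_{ij},\,r-\operatorname{dist}(v,i)\}.$$
This function is continuous and piecewise linear, with values between $c\cdot u/N$ and $(1+1/N)\,c\cdot u$. Its right derivative is at least the budget of the remaining links that leave the ball of radius $r$. For some $r<R$, that budget is therefore at most $\operatorname{vol}(r)\ln(N+1)/R$. Mark those links and remove the ball. For an in-ball, mark the entering links instead.

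Each link contributes to the volume of at most one removed ball, and at most $N$ balls are removed. The marked links thus have total budget at most $2\ln(N+1)(c\cdot u)/R$.

Stop when either the removed out-balls or the removed in-balls first reach total mass $1/4$. That mass is then below $1/2$. In the first case, let $S$ be the union of the out-balls. A link leaving $S$ was marked either when its tail was removed, or earlier, when its head was removed in an in-ball. In the second case, let $S$ be the complement of the union of the in-balls and argue symmetrically. In both cases all links of $\delta^+(S)$ are marked. ∎
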